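\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Cheap Bootstrap on Discrete Data\\ and the Arithmetic of Student's Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Cheap Bootstrap builds a confidence interval from a fixed number $B$ of resamples. Its $O(n^{-1})$ coverage error is known under Cram\'er's condition, which excludes discrete data. On such data, the same interval with infinitely many resamples can have error of order $n^{-1/2}$. We show that a few resamples do better, by an amount that depends on the arithmetic of the critical value. For the mean of any nondegenerate distribution with finite moments, and any rational level $1-\alpha$, the error is $O(n^{-1+\epsilon})$ with exactly two exceptions. It can be of order $n^{-1/2}$ if $B=1$ and $\alpha=1/2$, and of order $n^{-3/4}$ if $B=2$ and $\alpha(2-\alpha)$ is a sum of two rational squares. The levels $90\%$, $95\%$ and $99\%$ are never exceptional. For smooth functions of means, we obtain the bound $O(n^{-(B+2)/(B+3)+\epsilon})$ outside the same exceptions, and we remove Cram\'er's condition from the one-sided coverage expansion.
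\end{abstract}

\section{Introduction}
The Cheap Bootstrap of \cite{lam} is meant for problems where refitting a model is expensive. It uses a fixed number $B\geq1$ of resamples, and accounts for their Monte Carlo noise through a $t$ critical value with $B$ degrees of freedom. Theorem 2 of \cite{lam} shows that this saving does not affect the order of the coverage error, which is $O(n^{-1})$ for a two-sided interval from $n$ observations.

That theorem assumes Cram\'er's condition, so it does not apply to proportions, classification errors or counts. For conventional intervals the restriction is real. With $B=\infty$, the Cheap Bootstrap interval for a proportion is the Wald interval, whose coverage oscillates with amplitude of order $n^{-1/2}$ (\cite{bcd}). With $B$ fixed, the width of the interval is random, and this might average the oscillation out. However, the resample estimates live on the same lattice as the original estimate, and there are very few of them. We therefore ask how accurate the Cheap Bootstrap is without Cram\'er's condition, particularly with one, two or three resamples.

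The answer depends on the confidence level in an unusual way. For a mean, at the levels $90\%$, $95\%$ and $99\%$, the error is $O(n^{-1+\epsilon})$ for \emph{every} $B\geq1$, whether or not the data are discrete. For a proportion, one resample thus gives asymptotically more accurate coverage than infinitely many. On the other hand, with two resamples at level $80\%$ or $96\%$, the error for a fair coin is of exact order $n^{-3/4}$. We determine all rational levels at which such a loss occurs.

The mechanism is as follows. Discreteness creates peaks, away from the origin, in the joint characteristic function of the original and resample estimates. Because all $B+1$ estimates are built from the same observations, these peaks can be matched with points of a rescaled copy of $\mathbb Z^{B+1}$, for any data distribution. Coverage is determined by a cone, so only peaks near the dual cone matter, and the unknown rescaling drops out. What remains is a question about integer points near a cone that depends only on $B$ and the level. Roth's theorem answers it for $B=1$, and the two-square theorem for $B=2$.

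The argument also covers smooth functions of means and one-sided intervals, with smaller exponents that still exceed $1/2$. For $B=1$ we treat irrational levels as well, and show that the Diophantine input is necessary.

We now turn to related work. Without Cram\'er's condition, the available bounds for the Cheap Bootstrap are those of \cite{lamliu}, which come from Berry--Esseen inequalities and are at best of order $n^{-1/2}$. The higher-order theory of \cite{hly} rests on Edgeworth expansions. Removing lattice effects by extra randomization goes back at least to \cite{stevens}. Closest to our case $B=1$ are \cite{dh13,dh14}, who use Diophantine approximation to show that suitably chosen sample sizes, or sample splits, reduce lattice oscillations; see also \cite{bobkov}. Here nothing is added or chosen, and the irrational number is the critical value itself.

For quadratic forms of sample means, the link with lattice point problems is due to \cite{esseen}. The rate $O(n^{-1})$ holds without smoothness in dimension at least nine (\cite{bg}), and in fact at least five (\cite{gz}). We borrow from these works the idea of reducing a general distribution to a lattice by symmetrization. They do not cover nonlinear estimators, or the dimensions two to four that correspond to $B\leq3$. Our treatment of these dimensions uses the fact that the boundary is a cone, and says nothing about ellipsoids. The Fourier method follows the lattice point tradition of \cite{hlawka}. Terms indexed by integer zeros of a dual form are familiar from \cite{hb}, and the sawtooth sums in Appendix \ref{app:lower} from \cite{hl}.

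Section \ref{sec:main} states the results. Section \ref{sec:theory} proves the main upper bounds, and Section \ref{sec:one} treats one-sided intervals. Section \ref{sec:disc} discusses what is left open. The Appendix contains the remaining proofs and the number-theoretic facts that we use.

\section{Coverage Errors without Cram\'er's Condition}\label{sec:main}
We work in the function-of-mean model. The data $X_1,\ldots,X_n$ are i.i.d.\ copies of $X\in\mathbb R^d$, and the target is $\psi=g(\mu)$ with $\mu=EX$. Let $\overline X$ be the sample mean. Let $\overline X^{*1},\ldots,\overline X^{*B}$ be the means of $B$ independent resamples of size $n$, drawn with replacement. With $\hat\psi_n=g(\overline X)$ and $\psi_n^{*b}=g(\overline X^{*b})$, the Cheap Bootstrap interval is
$$\mathcal I=\left[\hat\psi_n-tS,\ \hat\psi_n+tS\right],\qquad S^2=\frac1B\sum_{b=1}^B(\psi_n^{*b}-\hat\psi_n)^2,$$
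where $t=t_{B,1-\alpha/2}$ is the $(1-\alpha/2)$-quantile of $t_B$. Its coverage error is
$$\Delta_n=\mathbb P_n(\psi\in\mathcal I)-(1-\alpha),$$
where $\mathbb P_n$ accounts for both the data and the resampling. The model, $B$ and $\alpha\in(0,1)$ are fixed as $n\to\infty$.

\begin{assumption}[Moments and smoothness of the function]\label{as}
All moments of $X$ are finite. The function $g$ is measurable, is three times continuously differentiable near $\mu$, and satisfies $\nabla g(\mu)^\top Cov(X)\nabla g(\mu)>0$.
\end{assumption}

For rational $\alpha$, call the pair $(B,\alpha)$ \emph{exceptional} if either $B=1$ and $\alpha=1/2$, or $B=2$ and $\alpha(2-\alpha)$ is a sum of two squares of rationals.

\begin{theorem}[Coverage error for arbitrary data distributions]\label{main}
Let Assumption \ref{as} hold. Suppose that $B\geq3$, or that $\alpha$ is rational and $(B,\alpha)$ is not exceptional. Then, for every $\epsilon>0$:
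\begin{enumerate}
\item If $\nabla^2g(\mu)=0$, in particular if $\psi$ is a mean, then $\Delta_n=O(n^{-1+\epsilon})$.
\item In general, $\Delta_n=O(n^{-(B+2)/(B+3)+\epsilon})$.
\end{enumerate}
For $B=1,2$, the same conclusions hold for all $\alpha$ outside a Lebesgue null set that does not depend on the model. For $B=2$ and every $\alpha$, we have $\Delta_n=O(n^{-3/4+\epsilon})$.
\end{theorem}

If $\alpha=1/j$ for an integer $j$, then $(2,\alpha)$ is exceptional exactly when $2j-1$ is a sum of two integer squares. This never happens for even $j$, which covers $90\%$, $95\%$ and $99\%$. It does happen for $j=5$ and $j=25$.

Every exceptional pair is a real exception. To state this, put $\kappa=B/t^2$ and define on $\mathbb R^{B+1}$ the quadratic form and its dual
$$Q(x)=\sum_{b=1}^Bx_b^2-\kappa x_0^2,\qquad Q^\dagger(\xi)=\sum_{b=1}^B\xi_b^2-\kappa^{-1}\xi_0^2.$$
By the \emph{fair coin} we mean the model with $X=\pm1$ equally likely and $\psi=EX$.

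\begin{theorem}[Exact errors at exceptional levels]\label{exc}
Consider the fair coin, and let $n\to\infty$ through even integers.
\begin{enumerate}
\item If $B=1$ and $\alpha=1/2$, then $\Delta_n\sim(\pi n)^{-1/2}$.
\item If $(2,\alpha)$ is exceptional, then for $B=2$ we have $\Delta_n\sim c_\alpha n^{-3/4}$, where
$$c_\alpha=\frac{\Gamma(3/4)}{8\pi^{5/2}\sqrt\kappa}\left(\frac{8\kappa}{1+\kappa}\right)^{3/4}\sum_{\substack{m\in\mathbb Z^3\setminus\{0\}\\Q^\dagger(m)=0}}(m_1^2+m_2^2)^{-3/4}\in(0,\infty).$$
\end{enumerate}
\end{theorem}

For one resample, $t=\cot(\pi\alpha/2)$. The irrationality exponent $\nu\in[2,\infty]$ of an irrational $t$ is the supremum of those $\nu'$ for which $|t-p/q|\leq q^{-\nu'}$ holds for infinitely many fractions $p/q$.

\begin{theorem}[One resample at a general level]\label{dio}
Let $B=1$, and let $t$ be irrational with irrationality exponent $\nu$. Put $\beta=\nu/(2\nu-2)$, with $\beta=1/2$ if $\nu=\infty$, and let $\epsilon>0$. For every mean satisfying Assumption \ref{as}, $\Delta_n=O(n^{-\beta+\epsilon})$. If $\nu>2$, then for the fair coin $|\Delta_n|\geq n^{-\beta-\epsilon}$ for infinitely many $n$.
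\end{theorem}

Thus, for $B=1$, part 1 of Theorem \ref{main} at a rational level is equivalent to Roth's theorem for the number $\cot(\pi\alpha/2)$.

\subsection{Comparisons across Resample Sizes}
Table \ref{tab} collects the exponents. Each entry with finite $B$ improves on the Berry--Esseen exponent $1/2$, except in the row where that exponent is exact. The results concern coverage only; a small $B$ still gives a wide interval.

\begin{table}[ht]
\caption{Exponents $\beta$ with $\Delta_n=O(n^{-\beta+\epsilon})$ at rational levels, without Cram\'er's condition. A star marks an exponent shown to be exact by Theorem \ref{exc} or, for $B=\infty$, by \cite{bcd}.}\label{tab}
\centering
\begin{tabular}{clcc}
$B$&Level&Mean&Smooth function of means\\\hline
$1$&$50\%$&$1/2^\star$&$1/2^\star$\\
$1$&any other&$1$&$3/4$\\
$2$&exceptional (e.g., $80\%$, $96\%$)&$3/4^\star$&$3/4^\star$\\
$2$&any other (e.g., $90\%$, $95\%$, $99\%$)&$1$&$4/5$\\
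$3,4,\ldots$&any&$1$&$(B+2)/(B+3)$\\
$\infty$&any&$1/2^\star$&---
\end{tabular}
\end{table}

\section{Theory of the Coverage Error}\label{sec:theory}
We first fix some conventions. Given a small $\epsilon>0$, we take $\delta>0$ sufficiently small and put $L=n^\delta$ and $k=B+1$. The exponent $C$ in $L^C$ may change from line to line, but depends only on $B$ and $d$. The constants $c>0$ and those implied by $\lesssim$ do not depend on $n$, which is taken large. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. We write $\phi$ for the standard normal density in any dimension, $Z$ for a standard normal vector in $\mathbb R^k$, and $\widehat F(\theta)=\int F(w)e^{-i\theta\cdot w}dw$.

By restricting to the affine hull of the support, changing coordinates, and shifting and rescaling $g$, we may assume that $\mu=0$, $Cov(X)=I_d$, $g(0)=0$ and $\nabla g(0)=e_1$. Define $w=(w_0,\ldots,w_B)\in\mathbb R^{dk}$ by
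$$w_0=\sqrt n\,\overline X,\qquad w_b=\sqrt n(\overline X^{*b}-\overline X).$$
Every moment of $w$ is bounded in $n$, by the Marcinkiewicz--Zygmund inequality (applied given the data when $b\geq1$). Hence $P(|w|>L)$ is negligible. We split $w=(z,y)$, where $z\in\mathbb R^k$ lists the first coordinates of the $w_b$. Frequencies $\theta=(\theta_0,\ldots,\theta_B)$ are split in the same way as $(\xi,\eta)$.

Let $G(v)=e_1\cdot v+v^\top\nabla^2g(0)v/(2\sqrt n)$, and put
$$x_0=G(w_0),\qquad x_b=G(w_0+w_b)-G(w_0).$$
Then $x-z$ is $n^{-1/2}$ times a homogeneous quadratic in $w$, and
\begin{equation}\label{q}
q(w):=Q(x)=Q(z)+n^{-1/2}H(w),
\end{equation}
where $H$ is a polynomial of degree at most four with bounded coefficients. If $\nabla^2g(0)=0$, then $H=0$. By Taylor's theorem, on $\{|w|\leq2L\}$,
\begin{equation}\label{taylor}
n\left(BS^2-\kappa(\hat\psi_n-\psi)^2\right)=q(w)+O(L^4/n).
\end{equation}
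The interval covers $\psi$ exactly when the left side is nonnegative, and $P(Q(Z)\geq0)=1-\alpha$.

\subsection{Peaks of the Joint Characteristic Function}
Let $f(\theta)=Ee^{i\theta\cdot w}$. Let $D=(X-X')/2$, where $X'$ is an independent copy of $X$, and define
$$\Omega(\theta)=\Big(2n\sum_{b=0}^BE\sin^2(\theta_b\cdot D/\sqrt n)\Big)^{1/2},\qquad\mathcal P=\{\theta:\Omega(\theta)\leq L\}.$$

\begin{lemma}[Structure of the characteristic function]\label{cf}
\mbox{}
\begin{enumerate}
\item There is a real homogeneous cubic $p_3$, determined by the third moments of $X$, such that uniformly in $|\theta|\leq L^2$,
$$f(\theta)=e^{-|\theta|^2/2}\left(1+in^{-1/2}p_3(\theta)\right)+O(L^C/n).$$
\item The function $f$ is uniformly negligible outside $\mathcal P$. Any two points of $\mathcal P$ are either within $4L$ of each other or more than $c\sqrt n$ apart.
\end{enumerate}
\end{lemma}

\begin{proof}
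Let $N_{jb}$ be the number of times that $X_j$ is drawn in resample $b$, and let $\chi$ be the characteristic function of $X$. The counts are independent of the data. Given the counts, the characteristic function of $w$ is
\begin{equation}\label{prod}
\prod_{j=1}^n\chi(v_j/\sqrt n),\qquad v_j=\theta_0+\sum_{b=1}^B(N_{jb}-1)\theta_b.
\end{equation}

For part 1, all counts are at most $L$ except with negligible probability. In that case a cumulant expansion shows that \eqref{prod} equals
$$e^{-A_2/2}\left(1-\frac{iA_3}{6\sqrt n}\right)+O(L^C/n),\qquad A_2=\frac1n\sum_j|v_j|^2,\quad A_3=\frac1n\sum_jE_X(v_j\cdot X)^3.$$
The joint factorial moment of orders $r,s$ of $N_{1b},N_{2b}$ is $n(n-1)\cdots(n-r-s+1)/n^{r+s}=1+O(1/n)$. So each joint moment of the counts of two observations is within $O(1/n)$ of its value for independent Poisson$(1)$ counts. It follows that $A_2$ and $A_3$ have variances $O(L^C/n)$, and means within $O(L^C/n)$ of their Poisson values. These values are $|\theta|^2$ and a homogeneous cubic. Expanding $e^{-A_2/2}$ about $A_2=|\theta|^2$, with a quadratic remainder, and taking expectations gives part 1.

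For part 2, consider the observations drawn once in every resample, for which $v_j=\theta_0$. For each $b$, consider also those drawn twice in resample $b$ and once in the others, for which $v_j=\theta_0+\theta_b$. Each of these $k$ classes has expected size of order $n$, and changing one draw changes its size by at most two. By the bounded differences inequality, all of them have at least $cn$ members, except with negligible probability.

Put $\omega(v)=(1-|\chi(v)|^2)^{1/2}=(2E\sin^2(v\cdot D))^{1/2}$, so that $|\chi|\leq e^{-\omega^2/2}$. The function $\omega$ is even, and it is subadditive by Minkowski's inequality. In particular $\omega(v')\leq\omega(v)+\omega(v+v')$. Keeping only the above classes in \eqref{prod} therefore bounds $|f(\theta)|$ by $e^{-c\Omega(\theta)^2}$ plus a negligible term.

Finally, $\omega(v)\sim|v|$ as $v\to0$, so $\Omega(\theta)\geq|\theta|/2$ for $|\theta|\leq c\sqrt n$. If $\theta,\theta'\in\mathcal P$, then $\Omega(\theta-\theta')\leq2L$ by subadditivity. This gives the dichotomy.
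\end{proof}

Thus $\mathcal P$ splits into clusters of diameter at most $4L$, separated by $c\sqrt n$. We call them \emph{peaks}, and we call the one containing $0$ the central peak.

\subsection{Frequencies of the Coverage Event}
Fix a smooth even function $u:\mathbb R^{dk}\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For $1\leq R\leq n$, let $a_R$ be supported in $R/2\leq|\tau|\leq2R$, with $|a_R^{(j)}|\lesssim R^{-1-j}$ for each $j\geq0$. Define
\begin{equation}\label{FR}
F_R(w)=u(w/L)\int e^{i\tau q(w)}a_R(\tau)d\tau,\qquad
K=K(R)=\begin{cases}1&\text{if }\nabla^2g(0)=0,\\1+R/\sqrt n&\text{otherwise.}\end{cases}
\end{equation}

\begin{lemma}[Concentration near the dual cone]\label{ft}
Uniformly in $R$, we have $\sup|\widehat F_R|\lesssim L^CR^{-k/2}$, and the integral of $|\widehat F_R|$ is negligible outside
$$\mathcal S_R=\left\{(\xi,\eta):|\xi|\leq RL^2,\ |\eta|\leq KL^4,\ |Q^\dagger(\xi)|\leq RKL^9\right\}.$$
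\end{lemma}

\begin{proof}
Fix $\tau$ in the support of $a_R$ and fix $y$. Let $\Phi(z)=\tau q(z,y)-\xi\cdot z$ and $U(z)=u((z,y)/L)$. Then
$$\left|\int e^{i\Phi}U\,dz\right|^2=\int\!\!\int e^{i(\Phi(z+v)-\Phi(z))}U(z+v)U(z)\,dz\,dv.$$
On $|w|\leq2L$, the Hessian of $q$ in $z$ is $\nabla^2Q+o(1)$, and $\nabla^2Q$ is invertible. So the inner phase has gradient of size comparable to $R|v|$, and its higher derivatives are $O(R|v|)$. Repeated integration by parts bounds the inner integral by a constant times $L^k(1+R|v|)^{-k-1}$. The double integral is therefore $O(L^kR^{-k})$. Taking square roots and integrating over $y$ and $\tau$ gives the first claim.

Derivatives of $F_R$ of order $j$ are $O((RL)^j)$, so $\widehat F_R$ has negligible mass on $|\theta|>RL^2$. The remaining ball has polynomial volume, so on it a pointwise negligible bound suffices.

Let $W(w,\tau)=u(w/L)e^{i\tau H(w)/\sqrt n}$. Each derivative of $W$ in $w$ costs a factor $O(KL^3)$, and each derivative in $\tau$ a factor $O(KL^4/R)$. Hence its Fourier transform in $w$ satisfies, for all $j$ and $A$,
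\begin{equation}\label{W}
|\partial_\tau^j\widehat W(\theta,\tau)|\lesssim L^{dk}(KL^4/R)^j\left(1+\frac{|\theta|}{KL^3}\right)^{-A}.
\end{equation}
By \eqref{q} and the Fresnel integral,
$$\widehat F_R(\xi,\eta)=\int_{\mathbb R^k}\int c_\pm|\tau|^{-k/2}a_R(\tau)\,e^{-iQ^\dagger(\xi-\xi')/(4\tau)}\,\widehat W((\xi',\eta),\tau)\,d\tau\,d\xi',$$
where $c_\pm$ depends on $\tau$ only through its sign. By \eqref{W}, this is negligible if $|\eta|>KL^4$, and in any case we may restrict to $|\xi'|\leq KL^4$. Then $Q^\dagger(\xi-\xi')=Q^\dagger(\xi)+O(RKL^8)$. If $|Q^\dagger(\xi)|>RKL^9$, the phase has $\tau$-derivative at least $cKL^9/R$ in absolute value. By \eqref{W}, each integration by parts in $\tau$ then gains a factor $O(L^{-5})$, so the result is negligible.
\end{proof}

\subsection{Reduction to a Counting Problem}
Define
$$\mathcal N(M,V)=\#\left\{m\in\mathbb Z^k:0<|m|\leq M,\ |Q^\dagger(m)|\leq V\right\}.$$
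This count depends only on $B$ and $\alpha$. The next proposition shows that it controls the coverage error for every data distribution.

\begin{proposition}[Coverage error and integer points near the dual cone]\label{red}
Under Assumption \ref{as}, for $2\leq\Lambda\leq n^{1-\epsilon}$,
\begin{equation}\label{master}
|\Delta_n|\lesssim L^C\left\{\frac1\Lambda+\max_{1\leq R\leq L\Lambda}R^{-k/2}\,\mathcal N\left(\frac{L^3R}{\sqrt n},\frac{L^{10}RK}{n}\right)\right\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $h$ be smooth and nondecreasing, with $h=0$ on $(-\infty,-1]$, $h=1$ on $[1,\infty)$, and $h-1/2$ odd. Put
$$F^\pm(w)=u(w/L)h(\Lambda q(w)\pm2).$$
Since $\Lambda L^4/n\to0$, \eqref{taylor} shows that the coverage probability lies between $EF^-(w)$ and $EF^+(w)$, up to a negligible term. Let $F$ be either function. We have
\begin{equation}\label{pars}
EF(w)=(2\pi)^{-dk}\int\widehat F(\theta)f(\theta)d\theta,
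\end{equation}
and we estimate this integral in three steps.

\medskip\noindent\underline{Step 1.} Consider $|\theta|\leq L^2$. Since $|\widehat F|\lesssim L^{dk}$, part 1 of Lemma \ref{cf} and Parseval's identity show that this region contributes
$$\int F(w)\phi(w)\left(1+n^{-1/2}p_1(w)\right)dw+O(L^C/n),$$
where $p_1$ is an odd polynomial.

Change variables from $(z,y)$ to $(x,y)$. On $|w|\leq2L$ this map has derivative $I+o(1)$, so it is injective. Up to errors $O(L^C/n)$, its inverse is the identity plus $n^{-1/2}$ times a homogeneous quadratic, and the Jacobian is $1$ plus $n^{-1/2}$ times a linear form. The cutoff can be removed at negligible cost. The contribution is therefore
\begin{equation}\label{central}
\int h(\Lambda Q(x)\pm2)\phi(x,y)\left(1+n^{-1/2}p(x,y)\right)dx\,dy+O(L^C/n),
\end{equation}
where $p$ is an odd polynomial determined by $\nabla^2g(0)$ and the third moments of $X$. Since $Q$ is even, $p$ contributes zero. Also $P(|Q(Z)|\leq3/\Lambda)\lesssim(\log\Lambda)/\Lambda$, because the density of $Q(Z)$ is bounded if $B\geq2$ and has a logarithmic singularity if $B=1$. Thus \eqref{central} equals $1-\alpha+O(L^C/\Lambda)$.

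\medskip\noindent\underline{Step 2.} Consider $|\theta|>L^2$. Away from the origin, the Fourier transform of $s\mapsto h(\Lambda s\pm2)$ is $\rho(\tau/\Lambda)/\tau$ for a fixed Schwartz function $\rho$. A smooth dyadic partition of unity in $\tau$ gives
\begin{equation}\label{dyadic}
F(w)=u(w/L)h_0(q(w))+\sum_{R=1,2,4,\ldots}F_R(w).
\end{equation}
Here $h_0$ is $h(\Lambda\,\cdot\pm2)$ convolved with a fixed Schwartz function, and each $F_R$ has the form \eqref{FR}.

The first term has derivatives of order $j$ of size $O(L^j)$, so its transform has negligible mass on $|\theta|>L^2$. For $R>L\Lambda$, the function $a_R$ carries an extra factor $O((\Lambda/R)^A)$ for every $A$, so the transforms of these terms have negligible total mass.

Each of the remaining $O(\log n)$ transforms has at most polynomial mass. By Lemmas \ref{cf} and \ref{ft}, only $\mathcal P\cap\mathcal S_R$ then matters in \eqref{pars}. The central peak lies within $|\theta|\leq L^2$, and each peak has volume $O(L^{dk})$. So $F_R$ contributes $O(L^CR^{-k/2}J_R)$ plus a negligible term, where $J_R$ is the number of noncentral peaks that meet $\mathcal S_R$.

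\medskip\noindent\underline{Step 3.} It remains to bound $J_R$. Choose one point of $\mathcal S_R$ in each such peak. Fix $a>0$ such that $\mathcal D=\{|e_1\cdot D|\geq a,\ |D|\leq1/a\}$ has positive probability. Each chosen $\theta$ lies in $\mathcal P$. By Markov's inequality, with conditional probability at least $1/2$ given $\mathcal D$,
$$\sum_b\sin^2(\theta_b\cdot D/\sqrt n)\lesssim L^2/n.$$
By averaging, some single value of $D$ in $\mathcal D$ satisfies this for at least half of the chosen points. For each such point $\theta=(\xi,\eta)$, let $m_b$ be the integer nearest to $\theta_b\cdot D/(\pi\sqrt n)$. Since $|\eta|\leq KL^4$,
\begin{equation}\label{m}
m=\frac{e_1\cdot D}{\pi\sqrt n}\,\xi+O\left(\frac{KL^4}{\sqrt n}\right).
\end{equation}
The error term is $o(1)$, because $R\leq Ln^{1-\epsilon}$.

The chosen points are more than $c\sqrt n$ from each other and from $0$, and their $\eta$-parts are $o(\sqrt n)$. Hence the vectors $m$ are distinct and nonzero. By \eqref{m} and the definition of $\mathcal S_R$, they satisfy $|m|\lesssim L^2R/\sqrt n$ and $|Q^\dagger(m)|\lesssim L^9RK/n$. So $J_R$ is at most twice the count in \eqref{master}.
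\end{proof}

\subsection{Arithmetic of the Critical Values}
For $B\geq2$ and $M\geq1$ we have, at every level,
\begin{equation}\label{count}
\mathcal N(M,V)\lesssim M^{B-1+\delta}(1+V).
\end{equation}
Indeed, once the coordinates other than $m_1,m_2$ are fixed, $m_1^2+m_2^2$ takes at most $2V+1$ values, and each has $O(M^\delta)$ representations by fact (F3) of Appendix \ref{app:facts}. For $B\leq2$ we need more.

\begin{lemma}[Levels that avoid integer points]\label{arith}
Let $\alpha$ be rational and $(B,\alpha)$ not exceptional. Then, for every $\delta>0$,
\begin{align}
|Q^\dagger(m)|&\gtrsim|m|^{-\delta}\quad\text{for }m\in\mathbb Z^2\setminus\{0\},&&\text{if }B=1,\label{one}\\
\mathcal N(M,V)&\lesssim M^{1+\delta}V\quad\text{for }M\geq1,\ V>0,&&\text{if }B=2.\label{two}
\end{align}
The same bounds hold for almost every $\alpha$.
\end{lemma}

\begin{proof}
For $B=1$, we have $|Q^\dagger(m)|=\big||m_1|-t|m_0|\big|\,(|m_1|+t|m_0|)$. So \eqref{one} holds whenever $t$ is irrational with irrationality exponent $2$. By (F1) and (F2), this is the case for rational $\alpha\neq1/2$ and for almost every $\alpha$.

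For $B=2$, the identity $P(|t_2|\leq t)=t/\sqrt{2+t^2}$ gives
$$\kappa^{-1}=\frac{(1-\alpha)^2}{\alpha(2-\alpha)}.$$
For rational $\alpha$, this differs from $\alpha(2-\alpha)$ by a rational square factor. Hence $Q^\dagger$ has a nonzero integer zero exactly when $(2,\alpha)$ is exceptional. Otherwise, since $Q^\dagger$ has rational coefficients, $|Q^\dagger(m)|\geq c$ for all nonzero integer $m$. Then $\mathcal N(M,V)=0$ for $V<c$, and \eqref{count} gives \eqref{two} for $V\geq c$.

For almost every level, let $\kappa^{-1}$ range over a compact subinterval of $(0,\infty)$. For $m\neq0$, the set of values with $|Q^\dagger(m)|\leq V$ has measure $O(V/|m|^2)$. So $\mathcal N(M,V)$ has integral $O(MV)$. Apply Markov's inequality and the Borel--Cantelli lemma over dyadic $M$ and dyadic $V\in[M^{-2},M^2]$. This gives \eqref{two} in that range of $V$, almost everywhere. For $V>M^2$ the bound is trivial. For $V\leq M^{-2}$ and large $M$, the count is below $1$ and so vanishes. In particular $Q^\dagger$ has no nonzero integer zero, which takes care of bounded $M$.
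\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\beta=1$ in part 1 and $\beta=(B+2)/(B+3)$ in part 2. Apply Proposition \ref{red} with $\Lambda=n^{\beta-\epsilon}$, so that $R\leq n^\beta$. Write $M$ and $V$ for the two arguments of $\mathcal N$ in \eqref{master}. The count vanishes unless $M\geq1$, so we may assume $R\geq\sqrt n/L^3$.

If $B=1$, then $\beta$ is $1$ or $3/4$, and in both cases $V\lesssim L^Cn^{-\epsilon}$. By \eqref{one}, $|Q^\dagger(m)|\gtrsim1/L$ for $0<|m|\leq M$. So every count vanishes.

If $B\geq2$, put $U_R=R^{(B-3)/2}n^{-(B-1)/2}$. By \eqref{count},
\begin{equation}\label{terms}
R^{-k/2}\mathcal N(M,V)\lesssim L^C\left(U_R+U_R\frac{RK}n\right).
\end{equation}
We have $U_RR/n\leq1/n$. In part 2, we also have
$$U_R\frac{R^2}{n^{3/2}}=R^{(B+1)/2}n^{-(B+2)/2}\leq n^{-\beta}.$$
So the second term of \eqref{terms} is $O(L^Cn^{-\beta})$ in both parts. For the first term, $U_R\leq1/n$ if $B\geq3$. If $B=2$, this term is absent under \eqref{two}, and at any level $U_R\leq L^Cn^{-3/4}$.

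Taking $\delta$ so small that $L^C\leq n^\epsilon$ proves all the claims, with $2\epsilon$ in place of $\epsilon$.
\end{proof}

\section{One-Sided Intervals}\label{sec:one}
For $\alpha<1/2$, let $\mathcal I_{upper}=[\hat\psi_n-t_{B,1-\alpha}S,\infty)$. Under Cram\'er's condition, \cite{lam} shows that its coverage is $1-\alpha+\zeta_{upper}/\sqrt n+o(n^{-1/2})$. For $B=\infty$ and lattice data, such an expansion must include an oscillating term of order $n^{-1/2}$. With finitely many resamples this term disappears.

\begin{theorem}[One-sided expansion without Cram\'er's condition]\label{sided}
Let Assumption \ref{as} hold and $\alpha<1/2$. Suppose that $B\geq2$, or that $B=1$ and $\alpha\neq1/4$ is rational. Then, for every $\epsilon>0$,
$$\mathbb P_n(\psi\in\mathcal I_{upper})=1-\alpha+\frac\zeta{\sqrt n}+O(n^{-2/3+\epsilon}).$$
The constant $\zeta$ depends only on $B$, $\alpha$, the moments of $X$ up to order three, and the first two derivatives of $g$ at $\mu$.
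\end{theorem}

In particular, $\zeta=\zeta_{upper}$ whenever both results apply. Lower intervals are covered by replacing $g$ with $-g$.

\begin{proof}
Define $\kappa$ using $t=t_{B,1-\alpha}$. The interval misses $\psi$ exactly when $\hat\psi_n>\psi$ and the left side of \eqref{taylor} is negative. Put $r=n^{-1/3}$ and $\Lambda=n^{2/3-\epsilon}$. On $|w|\leq2L$ we have $\sqrt n(\hat\psi_n-\psi)=z_0+o(r)$. So, up to a negligible term, the probability of missing lies between the expectations of
$$F^\pm(w)=u(w/L)\,h(-\Lambda q(w)\pm2)\,h(z_0/r\pm2).$$
We follow the proof of Proposition \ref{red}.

In Step 1, the product of the two factors $h$ equals the indicator of $\mathcal C=\{x_0>0,\ Q(x)<0\}$, except where $|Q(x)|\leq3/\Lambda$ or $|x|\lesssim r$. That set has Gaussian measure $O(L/\Lambda+r^2)$. So Step 1 gives $\alpha-\zeta/\sqrt n+O(L^C/\Lambda)$, where
$$\zeta=-\int_{x\in\mathcal C}p(x,y)\phi(x,y)\,dx\,dy.$$

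In Step 2, each term of \eqref{dyadic} is multiplied by $h(z_0/r\pm2)$. Cut this factor off smoothly outside $|z_0|\leq2L$, which leaves $F^\pm$ unchanged. Its Fourier transform at $s$ is then $O(\min\{L,|s|^{-1}\}(1+r|s|)^{-A})$ for every $A$. The multiplication thus convolves each transform, in $\xi_0$, with a kernel of mass $O(\log n)$ whose mass beyond $L/r$ is negligible.

The first term of \eqref{dyadic}, and the terms with $R\leq\sqrt n/L^3$, now have frequencies $o(\sqrt n)$ and meet no noncentral peak. For the other terms $L/r\leq R$, and Lemma \ref{ft} holds with the conditions on $\xi$ relaxed to $|\xi|\leq2RL^2$ and $|Q^\dagger(\xi)|\lesssim R(K+1/r)L^9$. Step 3 then gives the count in \eqref{master} with second argument
$$V=L^{10}R(K+1/r)/n\lesssim L^Cn^{-\epsilon}.$$
For $B=1$ this count vanishes by \eqref{one}, applied at $2\alpha$. For $B\geq2$, \eqref{count} bounds its contribution by $L^CU_R\lesssim L^Cn^{-3/4}$.
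\end{proof}

\section{Discussion}\label{sec:disc}
The Monte Carlo noise that widens the Cheap Bootstrap interval also removes most of the lattice error from its coverage, and at the customary levels one resample is enough for this. For means, Theorems \ref{main} and \ref{exc} identify exactly the rational levels at which the rate for smooth data survives, up to a factor $n^\epsilon$. Several points remain unsettled.

\medskip\noindent\emph{Nonlinear functions: }We do not know the best exponent in part 2 of Theorem \ref{main}, and do not claim that $(B+2)/(B+3)$ is optimal. The loss comes from the factor $K$, which thickens the dual cone, and from adding the contributions of the peaks in absolute value.

\medskip\noindent\emph{Constants: }Our bounds are asymptotic and are not uniform in $B$ or $\alpha$. For $B=1$ the constant is ineffective, as it is in Roth's theorem. An exceptional level need not be harmful at practical sample sizes, since $c_\alpha$ is small when the integer zeros of $Q^\dagger$ are large. At $96\%$, for instance, a smallest zero is $(7,24,0)$.

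\medskip\noindent\emph{The factor $n^\epsilon$: }We have not tried to remove this factor. For means and larger $B$, the bounds of \cite{gz} indicate that it is unnecessary. For $B=1$, removing it appears to require more about the continued fraction of $\cot(\pi\alpha/2)$ than Roth's theorem provides.

\begin{thebibliography}{99}
\bibitem[Bentkus and G\"otze(1997)]{bg} Bentkus, V. and G\"otze, F. (1997) Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \textit{Probability Theory and Related Fields}, \textbf{109}, 367--416.
\bibitem[Bobkov(2017)]{bobkov} Bobkov, S.~G. (2017) Central limit theorem and Diophantine approximations. arXiv:1706.09643.
\bibitem[Brown et~al.(2002)]{bcd} Brown, L.~D., Cai, T.~T. and DasGupta, A. (2002) Confidence intervals for a binomial proportion and asymptotic expansions. \textit{Annals of Statistics}, \textbf{30}, 160--201.
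\bibitem[Decrouez and Hall(2013)]{dh13} Decrouez, G. and Hall, P. (2013) Normal approximation and smoothness for sums of means of lattice-valued random variables. \textit{Bernoulli}, \textbf{19}, 1268--1293.
\bibitem[Decrouez and Hall(2014)]{dh14} Decrouez, G. and Hall, P. (2014) Split sample methods for constructing confidence intervals for binomial and Poisson parameters. \textit{Journal of the Royal Statistical Society: Series B}, \textbf{76}, 949--975.
\bibitem[Esseen(1945)]{esseen} Esseen, C.-G. (1945) Fourier analysis of distribution functions. \textit{Acta Mathematica}, \textbf{77}, 1--125.
\bibitem[G\"otze and Zaitsev(2014)]{gz} G\"otze, F. and Zaitsev, A.~Yu. (2014) Explicit rates of approximation in the CLT for quadratic forms. \textit{Annals of Probability}, \textbf{42}, 354--397.
\bibitem[Hardy and Littlewood(1922)]{hl} Hardy, G.~H. and Littlewood, J.~E. (1922) Some problems of Diophantine approximation: The lattice-points of a right-angled triangle. \textit{Proceedings of the London Mathematical Society (2)}, \textbf{20}, 15--36.
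\bibitem[Hardy and Wright(2008)]{hw} Hardy, G.~H. and Wright, E.~M. (2008) \textit{An Introduction to the Theory of Numbers}, 6th edn. Oxford University Press.
\bibitem[He et~al.(2026)]{hly} He, S., Lam, H. and Yan, Y. (2026) Studentized cheap bootstrap: Achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.
\bibitem[Heath-Brown(1996)]{hb} Heath-Brown, D.~R. (1996) A new form of the circle method, and its application to quadratic forms. \textit{Journal f\"ur die reine und angewandte Mathematik}, \textbf{481}, 149--206.
\bibitem[Hlawka(1950)]{hlawka} Hlawka, E. (1950) \"Uber Integrale auf konvexen K\"orpern I. \textit{Monatshefte f\"ur Mathematik}, \textbf{54}, 1--36.
\bibitem[Kuipers and Niederreiter(1974)]{kn} Kuipers, L. and Niederreiter, H. (1974) \textit{Uniform Distribution of Sequences}. Wiley.
\bibitem[Lam(2022)]{lam} Lam, H. (2022) A cheap bootstrap method for fast inference. arXiv:2202.00090.
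\bibitem[Lam and Liu(2023)]{lamliu} Lam, H. and Liu, Z. (2023) Bootstrap in high dimension with low computation. In \textit{Proceedings of the 40th International Conference on Machine Learning}. PMLR 202.
\bibitem[Niven(1956)]{niven} Niven, I. (1956) \textit{Irrational Numbers}. Mathematical Association of America.
\bibitem[Roth(1955)]{roth} Roth, K.~F. (1955) Rational approximations to algebraic numbers. \textit{Mathematika}, \textbf{2}, 1--20.
\bibitem[Stevens(1950)]{stevens} Stevens, W.~L. (1950) Fiducial limits of the parameter of a discontinuous distribution. \textit{Biometrika}, \textbf{37}, 117--129.
\end{thebibliography}

\appendix

\section{Proofs of Theorems \ref{exc} and \ref{dio}}\label{app:lower}
We keep the conventions of Section \ref{sec:theory}. For the fair coin and even $n$, we have $x=w=2j/\sqrt n$ with $j\in\mathbb Z^k$.

\begin{lemma}[Lattice Gaussian approximation]\label{llt}
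For the fair coin and even $n$, the law of $w$ is within $O(L^C/n)$, in total variation, of the measure with mass $(2/\sqrt n)^k\phi(w)$ at each $w\in(2/\sqrt n)\mathbb Z^k$.
\end{lemma}

\begin{proof}
Both measures give negligible mass to $|w|>L$. Let $p\in[1/4,3/4]$ with $np$ an integer, and let $|\ell|\leq L\sqrt n$. Stirling's formula gives
$$P(Bin(n,p)=np+\ell)=\frac{e^{-\ell^2/(2np(1-p))}}{\sqrt{2\pi np(1-p)}}\left(1+O\left(\frac{|1-2p|L^3}{\sqrt n}+\frac{L^4}n\right)\right).$$
Apply this to $j_0$ with $p=1/2$, and then to each $j_b$ given $j_0$, with $p=1/2+j_0/n$. Since $|1-2p|\leq L/\sqrt n$ and $p(1-p)=1/4+O(L^2/n)$, the two masses have ratio $1+O(L^C/n)$ on $|w|\leq L$.
\end{proof}

\subsection{One Resample}
Let $\sigma(v)=v-\lfloor v\rfloor-1/2$ and $\gamma(v)=(2/(\pi n))^{1/2}e^{-2v^2/n}$. The Euler--Maclaurin formula gives, uniformly in $v\geq0$,
$$\sum_{|j_0|\leq v}\gamma(j_0)=\int_{-v}^v\gamma-2\sigma(v)\gamma(v)+O(1/n).$$
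Put $v=t|j_1|$, multiply by $\gamma(j_1)$ and sum over $j_1$. The integral terms sum to $1-\alpha+O(1/n)$, again by Euler--Maclaurin, since the derivative of the summand has total variation $O(1/n)$. By Lemma \ref{llt}, for the fair coin with $B=1$ and $n$ even,
\begin{equation}\label{saw}
\Delta_n=-\frac8{\pi n}\sum_{j\geq1}\sigma(tj)\,e^{-2(1+t^2)j^2/n}+O(L^C/n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{exc}, part 1]
Here $t=1$, so $\sigma(tj)=-1/2$. Substitute $\sum_{j\geq1}e^{-4j^2/n}\sim\sqrt{\pi n}/4$ into \eqref{saw}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dio}]
For the upper bound, apply Proposition \ref{red} with $K=1$ and $\Lambda=n^{\beta-\epsilon}$. Any $m$ that is counted has $|m|\leq L^4\Lambda/\sqrt n$ and $|Q^\dagger(m)|\leq L^{11}\Lambda/n$. If $\nu=\infty$, the first bound is less than $1$, so there is no such $m$. If $\nu<\infty$, the factorization in the proof of Lemma \ref{arith} gives $|Q^\dagger(m)|\gtrsim|m|^{2-\nu-\delta}$. Since $\Lambda^{\nu-1}=n^{\nu/2-\epsilon(\nu-1)}$, this contradicts the two bounds when $\delta$ is small. So all counts vanish and $|\Delta_n|\lesssim L^C/\Lambda$.

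For the lower bound, let $\nu>2$ and put $\lambda=(\nu-2)/(\nu-1)$, with $\lambda=1$ if $\nu=\infty$. Fix $\nu'$ with $2+\lambda<\nu'<\nu$. There are infinitely many reduced fractions $p/q$ with $|t-p/q|\leq q^{-\nu'}$. For each, let $n$ be the largest even integer with $L\sqrt n\leq q^{\nu'-1}/2$.

Let $\sigma_0$ equal $\sigma$ off the integers and $0$ on them. For $1\leq j\leq L\sqrt n$ we have $0<j|t-p/q|<1/q$, so
\begin{equation}\label{three}
\sigma(tj)=\sigma_0(pj/q)\mp\tfrac12I(q\text{ divides }j)+O(jq^{-\nu'}),
\end{equation}
with one sign for all $j$. Larger $j$ contribute negligibly to the sum in \eqref{saw}.

The middle term of \eqref{three} contributes to that sum an amount of exact order $\sqrt n/q\asymp q^{\nu'-2}/L$. The last term contributes $O(nq^{-\nu'})=O(\sqrt n/(qL))$. The first term has period $q$ and sums to zero over a period. By partial summation, its contribution is at most its largest partial sum over one period, in absolute value. This is $O(q^{\lambda+\delta})$, by \eqref{three} and (F4) if $\nu<\infty$, and trivially if $\nu=\infty$.

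Since $\nu'-2>\lambda$, for small $\delta$ the middle term dominates both of these and also the remainder in \eqref{saw}. Hence
$$|\Delta_n|\gtrsim\frac1{q\sqrt n}\gtrsim n^{-\nu'/(2\nu'-2)-\delta}.$$
Letting $\nu'$ approach $\nu$ completes the proof.
\end{proof}

\subsection{Two Resamples}
\begin{proof}[Proof of Theorem \ref{exc}, part 2]
By the proof of Lemma \ref{arith}, $\kappa$ is rational and $Q^\dagger$ has nonzero integer zeros. By \eqref{count}, there are $O(M^{1+\delta})$ of them with norm at most $M$. So the series defining $c_\alpha$ converges and is positive.

Take $\Lambda=n^{9/10}$ and $F(w)=u(w/L)h(\Lambda Q(w))$. The argument for \eqref{count} shows that $O(L^Cn^{3/2}/\Lambda)$ points $w\in(2/\sqrt n)\mathbb Z^3$ satisfy $|w|\leq L$ and $|Q(w)|\leq1/\Lambda$. Each has mass $O(n^{-3/2})$. By Lemma \ref{llt} and Poisson summation,
$$\mathbb P_n(\psi\in\mathcal I)=\sum_{m\in\mathbb Z^3}I_m+O(L^C/\Lambda),$$
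where
$$I_m=E\left[F(Z)e^{i\pi\sqrt n\,m\cdot Z}\right]=(2\pi)^{-3}\int\widehat F(\xi)e^{-|\xi+\pi\sqrt n\,m|^2/2}d\xi.$$
We have $I_0=1-\alpha+O(1/\Lambda)$.

Consider the $m$ with $Q^\dagger(m)\neq0$, so that $|Q^\dagger(m)|\geq c$. By \eqref{dyadic} and Lemma \ref{ft}, $\widehat F$ has negligible mass outside the set $\{|\xi|\leq L^3\Lambda,\ |Q^\dagger(\xi)|\leq L^{10}\Lambda\}$. If $-\pi\sqrt n\,m$ were within $L$ of this set, we would have $|Q^\dagger(m)|\lesssim L^{10}\Lambda/n\to0$, which is impossible. So the sum of the Gaussian factors over these $m$ is negligible on the set, and it is bounded everywhere. These $m$ therefore contribute negligibly in total.

There remain the nonzero $m$ with $Q^\dagger(m)=0$. Here we may drop the cutoff $u$, since every derivative of $(1-u(w/L))h(\Lambda Q(w))\phi(w)$ has negligible $L^1$ norm. Put $\xi=\pi\sqrt n\,m$ and $s=(\xi_1^2+\xi_2^2)^{1/2}$, so that $\xi_0^2=\kappa s^2$. Let $\varrho$ be the characteristic function of the even density $h'$. Fourier inversion gives
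$$I_m=\tfrac12e^{-|\xi|^2/2}+\frac1\pi\int_0^\infty\operatorname{Im}\Psi(\tau)\,\varrho(\tau/\Lambda)\frac{d\tau}\tau,$$
where
$$\Psi(\tau)=E\left[e^{i\tau Q(Z)}\cos(\xi\cdot Z)\right]
=\frac{\exp\left\{-\dfrac{(1+\kappa)s^2}{2(1-2i\tau)(1+2i\kappa\tau)}\right\}}{(1-2i\tau)(1+2i\kappa\tau)^{1/2}}.$$
We have $|\Psi(\tau)|\lesssim(1+\tau)^{-3/2}e^{-cs^2/(1+\tau^2)}$, and $|\operatorname{Im}\Psi(\tau)|\lesssim\tau e^{-cs^2}$ for $\tau\leq1$. Hence $|I_m|\lesssim s^{-3/2}$, uniformly in $m$ and $n$.

For fixed $m$ we have $s\to\infty$ and $s/\Lambda\to0$. Substitute $\tau=sv$ and use dominated convergence. Since the reciprocal of the denominator of $\Psi$ is asymptotic to $e^{i\pi/4}(2\tau)^{-3/2}\kappa^{-1/2}$, we obtain
$$s^{3/2}I_m\to\frac1{4\pi\sqrt\kappa}\int_0^\infty v^{-5/2}e^{-(1+\kappa)/(8\kappa v^2)}dv=\frac{\Gamma(3/4)}{8\pi\sqrt\kappa}\left(\frac{8\kappa}{1+\kappa}\right)^{3/4}.$$
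Finally, $s^{-3/2}=\pi^{-3/2}n^{-3/4}(m_1^2+m_2^2)^{-3/4}$. Summing over $m$ by dominated convergence gives $n^{3/4}\Delta_n\to c_\alpha$.
\end{proof}

\section{Number-Theoretic Background}\label{app:facts}
We use the following classical results.
\begin{enumerate}
\item[(F1)] Every real algebraic irrational has irrationality exponent $2$ (\cite{roth}). So does almost every real number (\cite{hw}, Chapter XI).
\item[(F2)] For rational $r\in(0,1/2)$, the number $\cot(\pi r)$ is algebraic, and it is rational only for $r=1/4$ (\cite{niven}, Chapter 3).
\item[(F3)] For every $\delta>0$, a positive integer $j$ has $O(j^\delta)$ representations as a sum of two integer squares. It has at least one exactly when every prime congruent to $3$ modulo $4$ divides it to an even power (\cite{hw}, Chapters XVI, XVIII and XX). Consequently, an integer that is a sum of two rational squares is a sum of two integer squares.
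\item[(F4)] If $t$ is irrational with finite irrationality exponent $\nu$, then for every $\delta>0$,
$$\sum_{j=1}^J\left(tj-\lfloor tj\rfloor-\tfrac12\right)=O\left(J^{(\nu-2)/(\nu-1)+\delta}\right).$$
This follows from the discrepancy bound for numbers of finite type and Koksma's inequality (\cite{kn}, Chapter 2, Theorems 3.2 and 5.1).
\end{enumerate}

\end{document}
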